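\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}

\title{How Many Steps Does the Successive Nonnegative \\ Projection Algorithm Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The successive nonnegative projection algorithm (SNPA) looks for the $r$ vertices underlying a near-separable matrix, and is normally stopped after $r$ steps. In this paper, we let it continue and determine how long it takes, in the worst case, to find them all. Suppose the vertices lie in the unit ball, each at distance at least $1/\kappa$ from the convex hull of the others and the origin, and the noise level is $\xi/\kappa^3$. We prove that the number of steps grows like $r^{\Theta(1+\xi)}$, so that the noise level sets the degree of the polynomial. The lower bound holds even for matrices of full column rank on which the successive projection algorithm (SPA) succeeds in $r$ steps. For rank-deficient matrices, we show that arbitrarily small noise can make SNPA run through a binary counter and take $2^{\Omega(r)}$ steps, whatever function is used for the projections. These bounds also show that the analysis of greedy convex hull approximation by Blum, Har-Peled and Raichel is essentially tight, in both size and error.
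\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) becomes tractable when the columns of the basis matrix appear among the data points \cite{AGKM}. Greedy methods are a popular way to locate these columns. The successive projection algorithm (SPA) \cite{A01,GV14} repeatedly takes the data point farthest from the span of those already taken. The successive nonnegative projection algorithm (SNPA) of Gillis \cite{G14} replaces the span with a convex hull. As a result, SNPA can keep going after the rank of the data is exhausted, and a wrong choice at one step does not prevent it from finding the missing column later. Our question is how much later.

\subsection{Near-Separable NMF}

We are given $\tilde M=WH+N\in\mathbb{R}^{m\times n}$. The columns $w_1,\dots,w_r$ of $W$ will be called the vertices. The matrix $H=[I_r,H']$ is nonnegative with column sums at most one, and the columns of $N$ have Euclidean norm at most $\epsilon$. Let $K(W)=\max_i\|w_i\|$, let $\sigma(W)$ be the $r$th singular value of $W$, and let $\alpha(W)$ be the smallest distance from a vertex to the convex hull of the other vertices and the origin. The vertices are identifiable when $\alpha(W)>0$, and no method can tolerate noise beyond the order of $\alpha(W)$; see \cite{AGKM,G13,GL14}.

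\subsection{Successive Nonnegative Projection Algorithm}

Algorithm~\ref{snpa} is SNPA with its limit of $r$ steps removed. It depends on a strongly convex function $f$, the usual choice being $f=\|\cdot\|^2$.

\begin{algorithm}[ht!]
\caption{SNPA \cite{G14}, without a limit on the number of steps \label{snpa}}
\begin{algorithmic}[1]
\STATE Let $C_0=\{0\}$ and $t=0$.
\WHILE{some column of $\tilde M$ lies outside $C_t$}
\STATE Extract a column $p$ of $\tilde M$ maximizing $\min_{q\in C_t}f(p-q)$, preferring a larger $f(p)$ if there is a tie.
\STATE $C_{t+1}=\conv(C_t\cup\{p\})$ and $t=t+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We say that $w_i$ is \emph{recovered} once a column $j$ with $H(i,j)>1/2$ has been extracted. The \emph{recovery time} $T$ is the number of steps needed to recover all the vertices. Thus $T-r$ is the number of superfluous columns in the output.

Two results bear on $T$. The first uses a parameter $\beta(W)\in[\sigma(W),\alpha(W)]$, which is small when two vertices have nearly the same residual.

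\begin{theorem}[\cite{G14}, Sections 3.4 and 3.5] \label{gillis}
Let $f=\|\cdot\|^2$. There is an absolute constant $c>0$ such that $T=r$ whenever $\epsilon<c\,\sigma(W)^3/(\sqrt r K(W)^2)$ or $\epsilon<c\,\beta(W)^4/K(W)^3$.
\end{theorem}

The second comes from computational geometry, where Algorithm~\ref{snpa} with $f=\|\cdot\|^2$ was studied as a method for approximating convex hulls.

\begin{theorem}[\cite{BHR}, Th.~4.6] \label{bhr}
Suppose a finite subset of the unit ball is within distance $\varepsilon$ of the convex hull of $k_{\rm opt}$ of its points. Then the greedy algorithm reaches error $O(\varepsilon^{1/3})$ in $O(k_{\rm opt}/\varepsilon^{2/3})$ steps.
\end{theorem}

With $\kappa=K(W)/\alpha(W)$, Theorem~\ref{bhr} gives $T=O(r\kappa^2)$ when $\epsilon$ is below a small multiple of $\alpha(W)/\kappa^2$. This is the closest earlier result. We know of no lower bound to go with it, and of no analysis of how $T$ grows for larger noise. Barbarino and Gillis \cite{BG} proved that the error bound of SPA is tight, and left the tightness of the bounds for SNPA open. The related vertex enumeration method of \cite{AKZ} also extracts extra columns under noise, but their number is not bounded in terms of $r$.

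\subsection{Contribution and Outline of the Paper}

Let $f=\|\cdot\|^2$, and let $T^*(r,\kappa,\xi)$ be the largest recovery time over all $m$, $n$ and all near-separable matrices with $r$ vertices such that
\[
K(W)\le1,\qquad \alpha(W)\ge1/\kappa,\qquad \epsilon\le\xi/\kappa^3 .
\]
Our main result determines this quantity up to a constant factor in the exponent.

\begin{quote}
\textbf{Theorem~\ref{main}.} For $r\ge100$, $\kappa\ge10^5$ and $0<\xi\le\kappa^{3/2}$,
\[
\log T^*(r,\kappa,\xi)=\Theta\left(\min\left\{r,\ \log\kappa+\log\binom{r+\lceil\xi\rceil}{r}\right\}\right).
\]
The same holds for $\kappa^{3/2}<\xi\le\kappa^2/192$, provided that $\xi\le r$.
\end{quote}

In particular, $T^*=r^{\Theta(1+\xi)}$ for large $r$, all the way up to noise of the order of $\alpha(W)$. The theorem is assembled from the following results.

\begin{itemize}
\item \emph{Upper bounds (Section~\ref{upper}).} SNPA recovers all vertices whenever $\epsilon$ is below a constant multiple of $\alpha(W)$, in a number of steps independent of $m$, $n$ and $\beta(W)$.

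\item \emph{Arbitrarily small noise (Section~\ref{counter}).} For every admissible $f$ and every $\epsilon>0$, there is a nonnegative matrix with $r=2\ell+1$ and $T>2^\ell$, although $T=r$ when $\epsilon=0$. It follows that the bound $O(r\kappa^2)$ is tight up to a factor $\log^3\kappa$ when $r\ge4\log_2\kappa$.

\item \emph{Full column rank (Sections~\ref{fullup} and~\ref{fulllow}).} Let $\sigma=\sigma(W)$ and $K=K(W)$. If $\epsilon\le\sigma^3/(300K^2)$, then $T=r$. If $\epsilon=1500k\sigma^3/K^2$, then $T$ can exceed $(r/(32k))^k$, on matrices for which SPA needs only $r$ steps. Projecting onto the hull in place of the span can therefore be much worse.
\end{itemize}

In Section~\ref{fix}, we show that one extra term in the selection step removes the counter.

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean. We write $M=WH$, and $m_j$ and $\tilde m_j$ for the columns of $M$ and $\tilde M$. We set $w_0=0$ and complete each column $h$ of $H$ with the entry $h_0=1-\sum_{i\ge1}h_i$, so that it is a probability distribution on $\{0,\dots,r\}$. For a random vector $X$, we write $\Var X=\E\|X-\E X\|^2$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

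\section{Upper Bounds on the Recovery Time} \label{upper}

We first fix the assumptions and prove the key lemmas. We then derive two bounds valid for any $W$, and one for $W$ of full column rank. All three hold however ties are broken.

\subsection{Assumptions and Definitions}

The following assumptions, which are those of \cite{G14}, are in force throughout.

\begin{assumption} \label{a1}
We have $\tilde M=W[I_r,H']+N$, where $H'\ge0$ has column sums at most one and the columns of $N$ have norm at most $\epsilon$.
\end{assumption}

\begin{assumption} \label{a2}
The function $f$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and attains its minimum at $f(0)=0$.
\end{assumption}

We denote by $K$ any upper bound on $K(W)$, and put $\chi=L/\mu$. Scaling $f$ does not affect SNPA, so we take $L=2$. Then $\|x\|^2/\chi\le f(x)\le\|x\|^2$ and, for every finitely supported random vector $X$,
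\begin{equation} \label{jensen}
f(\E X)+\frac1\chi\Var X\;\le\;\E f(X)\;\le\;f(\E X)+\Var X .
\end{equation}
For $f=\|\cdot\|^2$ we have $\chi=1$. For a compact convex set $C$, define
\[
d_C(x)=\min_{q\in C}\sqrt{f(x-q)},\qquad d_t=d_{C_t},\qquad \rho_t=\max_j d_t(\tilde m_j).
\]
The sequence $\rho_t$ is nonincreasing, and $\rho_0\le K+\epsilon$.

\begin{remark}[Noiseless Case] \label{noiseless}
If $\epsilon=0$ and $\alpha(W)>0$, then $T=r$, even if $\beta(W)=0$. Indeed, $d_t^2$ is convex, so if $Wh$ maximizes it then so does every $w_i$ with $h_i>0$. Unless $h$ is a unit vector, one of these has a larger value of $f$ than $Wh$ and wins the tie.
\end{remark}

\subsection{Key Lemmas}

\begin{lemma} \label{lip}
The function $d_C^2$ is convex and $d_C$ is $1$-Lipschitz. Moreover, $|d_C-d_{C'}|$ is at most the Hausdorff distance between $C$ and $C'$.
\end{lemma}
\begin{proof}
The first claim holds because $f(x-q)$ is jointly convex in $(x,q)$. Since $\|\nabla f\|^2\le2Lf=4f$, we have
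\[
f(x+y)\le f(x)+2\sqrt{f(x)}\,\|y\|+\|y\|^2=\big(\sqrt{f(x)}+\|y\|\big)^2 .
\]
Hence $\sqrt f$ is $1$-Lipschitz, which gives the other two claims.
\end{proof}

\begin{lemma} \label{pure}
If $\theta=(\sqrt\chi\,\rho_t+2\epsilon)/\alpha(W)<1$, then for every $i\ge1$ one of the first $t$ extracted columns has weight at least $1-\theta$ on $w_i$.
\end{lemma}
\begin{proof}
The column $\tilde m_i$ is within distance $\sqrt\chi\rho_t$ of $C_t$. Hence $\|w_i-Wy\|\le\sqrt\chi\rho_t+2\epsilon$, where $y$ is a convex combination of the weight vectors of the extracted columns and of the origin. Since $\|w_i-Wy\|\ge(1-y_i)\alpha(W)$, we get $y_i\ge1-\theta$.
\end{proof}

The next lemma says that SNPA only extracts mixtures of vertices whose residuals nearly coincide.

\begin{lemma} \label{var}
Let $\rho=\rho_t\ge\epsilon$, and let the column extracted at step $t+1$ have weights $h$. Write $w_i=q_i+R_i$ with $q_i\in C_t$ and $f(R_i)=d_t(w_i)^2$, and let $I$ be a random index with distribution $h$. Then
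\[
\max_i d_t(w_i)\le\rho+\epsilon,\qquad d_t(Wh)\ge\rho-\epsilon,\qquad \Var R_I\le4\chi\rho\epsilon .
\]
\end{lemma}
\begin{proof}
The first two inequalities follow from Lemma~\ref{lip}. Since $\E q_I\in C_t$, we have $f(\E R_I)\ge d_t(Wh)^2$. By \eqref{jensen}, $\Var R_I/\chi\le(\rho+\epsilon)^2-(\rho-\epsilon)^2$.
\end{proof}

The proof of Theorem~\ref{bhr} shows that each step brings the hull closer to some vertex. At larger noise levels that gain is smaller than the noise. We therefore follow averages of $k$ vertices, for which the gain is $k$ times larger. The average is chosen at random, as in Maurey's empirical method \cite{P81}. Let
\[
\mathcal G_k=\Big\{\tfrac1k(w_{i_1}+\dots+w_{i_k}) : 0\le i_1,\dots,i_k\le r\Big\},\qquad |\mathcal G_k|\le\binom{r+k}{k}.
\]

\begin{lemma} \label{progress}
Let $\rho=\rho_t>0$ satisfy $\rho\ge48\chi\epsilon$, and let $k\ge192\chi\epsilon K^2/\rho^3$ be a positive integer. Then some $y\in\mathcal G_k$ satisfies
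\[
d_t(y)^2-d_{t+1}(y)^2\ge\frac{\rho^4}{16K^2}.
\]
\end{lemma}
\begin{proof}
Let $p$ be the extracted column, and use the notation of Lemma~\ref{var}. Draw $k$ independent indices from $h$, and let $y$, $\bar q$ and $\bar R$ be the averages of the corresponding $w_i$, $q_i$ and $R_i$. By convexity,
\[
\E\, d_t(y)^2\ge d_t(Wh)^2\ge(\rho-\epsilon)^2 .
\]
For $\tau\in[0,1]$, the point $(1-\tau)\bar q+\tau p$ belongs to $C_{t+1}$. Hence $d_{t+1}(y)^2\le f(X)$, where $X=(1-\tau)\bar R+\tau(y-p)$. We have $\E X=(1-\tau)\E R_I+\tau(Wh-p)$, so that
\begin{align*}
f(\E X)&\le(1-\tau)(\rho+\epsilon)^2+\tau\epsilon^2\le(\rho+\epsilon)^2-\tau\rho^2,\\
\Var X&=\frac1k\Var\big((1-\tau)R_I+\tau w_I\big)\le\frac2k\big(4\chi\rho\epsilon+\tau^2K^2\big).
\end{align*}
Combining these bounds with \eqref{jensen} gives
\[
\E\big[d_t(y)^2-d_{t+1}(y)^2\big]\ge\tau\rho^2-12\chi\rho\epsilon-\frac{2\tau^2K^2}{k}.
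\]
Take $\tau=\min\{1,k\rho^2/(4K^2)\}$, so that $2\tau^2K^2/k\le\tau\rho^2/2$. The hypotheses give $\tau\ge48\chi\epsilon/\rho$, that is, $12\chi\rho\epsilon\le\tau\rho^2/4$. The expected gain is thus at least $\tau\rho^2/4$. Finally, $\rho\le K+\epsilon$ implies $\rho\le2K$, hence $\tau\ge\rho^2/(4K^2)$.
\end{proof}

\subsection{Bounds for an Arbitrary Matrix $W$}

\begin{theorem} \label{up1}
Let $\delta>0$ satisfy $\delta\ge48\chi\epsilon$, and let $k\ge192\chi\epsilon K^2/\delta^3$ be a positive integer. Then SNPA reaches $\rho_t\le\delta$ in at most
\[
88\,\frac{K^2}{\delta^2}\binom{r+k}{k}\quad\text{steps.}
\]
\end{theorem}
\begin{proof}
The potential $\Phi_t=\sum_{y\in\mathcal G_k}d_t(y)^2$ is nonnegative and each of its terms is nonincreasing. By convexity, $\Phi_t\le|\mathcal G_k|(\rho_t+\epsilon)^2$. Fix $\lambda\ge\delta$. By Lemma~\ref{progress}, every step with $\lambda<\rho_t\le2\lambda$ lowers the potential by at least $\lambda^4/(16K^2)$. The number of such steps is therefore at most
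\[
|\mathcal G_k|\Big(2\lambda+\frac\lambda{48}\Big)^2\,\frac{16K^2}{\lambda^4}\le66\,|\mathcal G_k|\,\frac{K^2}{\lambda^2}.
\]
Sum over $\lambda=\delta,2\delta,4\delta,\dots$
\end{proof}

Taking $K=1$ and $\delta=1/(4\kappa)$, and applying Lemma~\ref{pure}, we obtain the following.

\begin{corollary} \label{upcor}
If $0<\xi\le\kappa^2/192$ and $k=\lceil12288\,\xi\rceil$, then $T^*(r,\kappa,\xi)\le1408\,\kappa^2\binom{r+k}{k}$.
\end{corollary}

The next bound is better when $\kappa$ is very large compared with $r$.

\begin{theorem} \label{up2}
Let $0<48\epsilon\le\delta\le K$. Then SNPA reaches $\rho_t\le\delta$ in at most $(1+J)^{r+1}$ steps, where
\[
J=\left\lceil\frac{\log\big(8K(r+1)/\delta\big)}{\log\big(\delta/(12\epsilon)\big)}\right\rceil .
\]
In particular, $2^{r+1}$ steps suffice if $\epsilon\le\delta^2/(96K(r+1))$.
\end{theorem}
\begin{proof}
Let $\tau=\delta/(8K(r+1))$ and $\Lambda=\delta/(12\epsilon)$. The intervals $[0,\tau]$ and $(\tau\Lambda^{j-1},\tau\Lambda^j]$, $1\le j\le J$, cover $[0,1]$. The \emph{type} of a weight vector records which interval contains each of its $r+1$ entries. It suffices to show that no type is repeated while $\rho_t>\delta$.

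Suppose that $\rho=\rho_t>\delta$ and that the weights $h$ extracted at step $t+1$ have the same type as weights $g$ extracted earlier. Delete the entries of $g$ that are at most $\tau$, and renormalize to get $g'$. The deleted mass is at most $\delta/(8K)\le1/8$. Hence $\|Wg-Wg'\|\le\delta/4$, so that $d_t(Wg')\le\delta/4+\epsilon\le\rho/2$. Also $g'\le2\Lambda h$ entrywise, so $h=\frac1{2\Lambda}g'+(1-\frac1{2\Lambda})h'$ for some probability vector $h'$. By convexity and Lemma~\ref{var},
\[
(\rho-\epsilon)^2\le\frac{\rho^2}{8\Lambda}+\Big(1-\frac1{2\Lambda}\Big)(\rho+\epsilon)^2\le(\rho+\epsilon)^2-\frac{3\rho^2}{8\Lambda}.
\]
This gives $\rho\le32\Lambda\epsilon/3<\delta$, a contradiction.
\end{proof}

\subsection{Recovery in $r$ Steps when $W$ has Full Column Rank} \label{fullup}

Lemma~\ref{var} also removes the factor $\sqrt r$ from Theorem~\ref{gillis}. We will see in Section~\ref{fulllow} that the resulting threshold is sharp.

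\begin{theorem} \label{rsteps}
Let $f=\|\cdot\|^2$ and $\sigma=\sigma(W)>0$. If $\epsilon\le\sigma^3/(300K^2)$, then $T=r$.
\end{theorem}
\begin{proof}
Let $\theta=33K\epsilon/\sigma^2$ and $\bar\epsilon=2\theta K+\epsilon$, so that $\theta K\le0.11\sigma$ and $\bar\epsilon\le\sigma/4$. Assume by induction that the first $t<r$ extracted columns have weight at least $1-\theta$ on $t$ distinct vertices. They are then within $\bar\epsilon$ of these vertices. Let $\mathcal I$ consist of the indices of these vertices and $0$.

Every point of $C_t$ is within $\bar\epsilon$ of the span of $\{w_j:j\in\mathcal I\}$, and every vertex is at distance at least $\sigma$ from the span of the others. Hence, for $i\notin\mathcal I$ and $j\ne i$,
\[
\|R_i\|\ge\sigma-\bar\epsilon\qquad\text{and}\qquad\|R_i-R_j\|\ge\sigma-2\bar\epsilon\ge\sigma/2 .
\]
In particular, $\rho_t\ge\sigma-\bar\epsilon-\epsilon>\sigma/2$.

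Partition $\{0,\dots,r\}$ into $\mathcal I$ and singletons, and let $\pi$ be the largest mass that the next extracted column puts on one class. Two independent indices $I,I'$ fall in different classes with probability at least $1-\pi$. By Lemma~\ref{var},
\[
(1-\pi)\frac{\sigma^2}{8}\le\frac12\E\|R_I-R_{I'}\|^2=\Var R_I\le4(K+\epsilon)\epsilon ,
\]
so $\pi\ge1-\theta$. If the heavy class were $\mathcal I$, we would have $\rho_t\le\bar\epsilon+\theta K+\epsilon<\sigma/2$. It is therefore a new vertex.
\end{proof}

\section{Lower Bounds on the Recovery Time}

We give two constructions. In both, $W$ and $\tilde M$ are nonnegative, and the noise only makes some columns slightly dimmer. The conclusions hold however ties are broken.

\subsection{Two Reductions}

The first reduction says that arbitrarily small noise can override any rule for ties.

\begin{lemma} \label{ties}
Let $j_1,\dots,j_S$ be indices such that, for every $t$, the column $m_{j_t}$ maximizes $d_C$ among the columns of $M$ for $C=\conv(0,m_{j_1},\dots,m_{j_{t-1}})$, with a positive value. Then, for every $\epsilon>0$, the columns of $M$ can be multiplied by factors in $(0,1)$, moving each by at most $\epsilon$, so that SNPA begins by extracting $j_1,\dots,j_S$ without meeting a tie.
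\end{lemma}
\begin{proof}
Let $\lambda_1\ge\dots\ge\lambda_S>0$ be the maximum values. Choose
\[
0<\eta_1<\dots<\eta_{S+1}<\min\{1,\epsilon/K\}\qquad\text{with}\qquad\lambda_S\,\eta_{t+1}>6K\eta_t .
\]
Multiply $m_{j_t}$ by $1-\eta_t$, and all the other columns by $1-\eta_{S+1}$.

Suppose $j_1,\dots,j_{t-1}$ have been extracted. The perturbed hull is within Hausdorff distance $K\eta_t$ of $C$. By Lemma~\ref{lip}, column $j_t$ has value at least $\lambda_t-2K\eta_t>0$. Any other column not yet extracted was multiplied by at most $1-\eta_{t+1}$. As $d_C^2$ is convex and vanishes at $0$, its value is at most
\[
\sqrt{1-\eta_{t+1}}\,\lambda_t+K\eta_t\le\lambda_t-\tfrac12\lambda_S\eta_{t+1}+K\eta_t<\lambda_t-2K\eta_t . \qedhere
\]
\end{proof}

\begin{lemma} \label{sum}
Let $f=\|\cdot\|^2$, and let $\tilde M$ be block diagonal with near-separable blocks. Then the columns extracted from each block form a run of SNPA on that block. The values of $\alpha(W)$ and $\sigma(W)$ are the minima of those of the blocks, and $K(W)$ is the maximum.
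\end{lemma}
\begin{proof}
The orthogonal projection onto the coordinates of one block sends the columns of the other blocks to the origin, which belongs to every hull considered. So the distance from a column to such a hull depends only on its own block. The claims on $\sigma(W)$ and $K(W)$ are immediate.
\end{proof}

In particular, we may increase $r$ in any example by adding $1\times1$ blocks.

\subsection{Rank-Deficient Case: A Binary Counter} \label{counter}

The example with $\beta(W)=0$ in \cite[Section~3.5]{G14} has three vertices in the plane, which form a trapezoid with the origin. Once its base is extracted, all the points of its top side are tied. We use the $\ell$-dimensional analogue, in which the base and the top are parallel simplices.

Let $\ell\ge2$, let $e_0,\dots,e_\ell$ be the coordinate vectors of $\mathbb{R}^{\ell+1}$, and write $\mathbf 1_Z=\sum_{j\in Z}e_j$. Set
\[
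\gamma=\frac{2^{-\ell}}{8\ell},\qquad c_j=(2^j-1)\gamma,\qquad
\delta=\begin{cases}2^{-\ell/2}/(4\ell)&\text{if }f=\|\cdot\|^2,\\ \gamma/(2\sqrt\chi)&\text{otherwise.}\end{cases}
\]
We will use that
\begin{equation} \label{super}
\sum_{j=1}^\ell c_j\le\frac1{4\ell}\qquad\text{and}\qquad c_j-\sum_{1\le i<j}c_i=j\gamma .
\end{equation}
The $r=2\ell+1$ vertices are
\[
b_j=3\sqrt\chi\,e_j,\qquad o=\delta e_0+\sum_{i=1}^\ell c_ie_i,\qquad o+e_j\qquad(1\le j\le\ell).
\]
Write an integer $0\le t\le2^\ell-2$ in binary as $t=\sum_{j\in U_t}2^{j-1}$, and let $Z_t=\{1,\dots,\ell\}\setminus U_t$ be the positions of its zeros. The other columns of $M$ are the points
\[
p_t=o+\tfrac1\ell\mathbf 1_{Z_t}
\]
of the top face $F=\conv(o,o+e_1,\dots,o+e_\ell)$.

\begin{lemma} \label{count}
Let $C=\conv(0,b_1,\dots,b_\ell,p_0,\dots,p_{t-1})$. Then $p_t$ maximizes $d_C$ over $F$, and $d_C(p_t)>0$.
\end{lemma}
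\begin{proof}
Write $U=U_t$ and $Z=Z_t$, and let
\[
v=\frac{1+\ell\sum_{j\in U}c_j}{\delta}\,e_0-\ell\,\mathbf 1_U .
\]
Let $R$ minimize $f$ over the halfspace $\{x:v^Tx\ge1\}$. Then $v^TR=1$ and $f(R)>0$. We show that $d_C(p_t)^2\ge f(R)$ and that $d_C^2\le f(R)$ on $F$.

\emph{Lower bound.} We have $v^To=1$, hence $v^Tp_s=1-|U\cap Z_s|$. This equals $1$ for $s=t$. If $s<t$, the highest bit in which $s$ and $t$ differ lies in $U\cap Z_s$, so $v^Tp_s\le0$. Also $v^Tb_j\le0$. Thus $v^T(p_t-q)\ge1$ for all $q\in C$, and $d_C(p_t)^2\ge f(R)$.

\emph{Upper bound.} It is enough to prove that $F-R\subseteq C$. The coordinates of $R$ satisfy
\begin{equation} \label{lateral}
|R_j|\le\gamma/2\qquad(1\le j\le\ell).
\end{equation}
Indeed, if $f=\|\cdot\|^2$ then $R=v/\|v\|^2$ and $|R_j|\le\ell\delta^2=\gamma/2$. Otherwise, $\delta e_0$ lies in the halfspace, so $\|R\|^2\le\chi f(\delta e_0)\le\chi\delta^2=\gamma^2/4$.

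Put $\nu=R_0/\delta$ and $a_j=\nu c_j-R_j$, so that $\nu o-R=\sum_{j\ge1}a_je_j$. The equation $v^TR=1$ reads
\begin{equation} \label{weights}
\nu+\sum_{i\in U}\ell a_i=1 .
\end{equation}
By \eqref{super}, \eqref{lateral} and \eqref{weights},
\[
\nu=\frac{1+\ell\sum_{i\in U}R_i}{1+\ell\sum_{i\in U}c_i}\ge\frac{1-1/32}{1+1/4}\ge\frac34,
\qquad
a_j-\sum_{1\le i<j}a_i\ge j\gamma\Big(\nu-\frac12\Big)>0 .
\]
By induction all the $a_j$ are positive, and then $\nu\le1$ by \eqref{weights}.

For $i\in U$, let $s(i)<t$ be the integer obtained from $t$ by changing bit $i$ to zero and all lower bits to one. Thus $Z_{s(i)}=\{i\}\cup\{j\in Z:j>i\}$. Let $y=o+x\in F$, with $x\in\conv(0,e_1,\dots,e_\ell)$. Using \eqref{weights}, we compute
\[
z:=y-R-\sum_{i\in U}\ell a_i\,p_{s(i)}
=x+\sum_{j\in Z}\Big(a_j-\sum_{i\in U,\,i<j}a_i\Big)e_j .
\]
Hence $z\ge0$, $z_0=0$ and $\|z\|_1\le1+\sum_ja_j\le2\le3\nu$. Therefore $z/\nu\in\conv(0,b_1,\dots,b_\ell)$. By \eqref{weights},
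\[
y-R=\nu\,(z/\nu)+\sum_{i\in U}\ell a_i\,p_{s(i)}
\]
is a convex combination of points of $C$.
\end{proof}

\begin{theorem} \label{low1}
Let $f$ satisfy Assumption~\ref{a2} and let $\ell\ge2$. The matrix $W$ above has $K(W)=3\sqrt\chi$ and $\alpha(W)\ge\delta/(4\sqrt\chi)$. For every $\epsilon>0$, there is a noise matrix $N$ for which $T>2^\ell$. If $f=\|\cdot\|^2$, then $K(W)/\alpha(W)\le48\,\ell\,2^{\ell/2}$.
\end{theorem}
\begin{proof}
The vectors
\[
e_j,\qquad \frac2\delta e_0-\sum_{i=1}^\ell e_i,\qquad \frac{3\sqrt\chi}{\delta}e_0+e_j
\]
separate $b_j$, $o$ and $o+e_j$, respectively, from the other vertices and the origin, with a gap of at least one. Their norms are at most $4\sqrt\chi/\delta$. This gives the bound on $\alpha(W)$, and hence the last claim.

Consider the noiseless matrix. As long as only $b_j$'s have been extracted, a remaining $b_j$ has $d_t(b_j)\ge3$, whereas the points of $F$ have norm less than $2$. So the $b_j$'s come first. By Lemma~\ref{count}, they can be followed by $p_0,p_1,\dots,p_{2^\ell-2}$, and Lemma~\ref{ties} forces this order. None of these $\ell+2^\ell-1$ columns has weight larger than $1/\ell$ on a vertex $o+e_j$.
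\end{proof}

During this whole run, the $\ell$ vertices $o+e_j$ stay at distance at least $1/2-\epsilon$ from every extracted column. The result is thus not an artifact of our definition of recovery.

\begin{corollary} \label{lowcor1}
Let $\xi>0$, $\kappa\ge192$ and $r\ge5$. Then $\log T^*=\Omega(\min\{r,\log\kappa\})$. If $r\ge4\log_2\kappa$, then
\[
T^*(r,\kappa,\xi)=\Omega\big(r\kappa^2/\log^3\kappa\big).
\]
\end{corollary}
\begin{proof}
Let $\ell\ge2$ be the largest integer with $48\,\ell\,2^{\ell/2}\le\kappa$ and $2\ell+1\le r$. After scaling, Theorem~\ref{low1} and Lemma~\ref{sum} give $T^*\ge\lfloor r/(2\ell+1)\rfloor2^\ell$. If $r\ge4\log_2\kappa$, the second constraint on $\ell$ follows from the first, so that $2^\ell=\Omega(\kappa^2/\log^2\kappa)$.
\end{proof}

\begin{remark}
The construction is in the tradition of the Klee--Minty cube \cite{KM}. The sets $Z_s$ play the role of the cover inequalities of a superincreasing knapsack; see \cite{LS}. The exponential example of \cite{DHR} concerns a different process, namely Wolfe's method for computing one projection. Here all projections are exact, and it is the number of extracted columns that is exponential.
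\end{remark}

\subsection{Ill-Conditioned Case: The Noise Sets the Exponent} \label{fulllow}

We now take $f=\|\cdot\|^2$ and $W$ of full column rank. SNPA is first led to extract points slightly short of a group of vertices, using long edges along which the residual hardly changes. A mechanism of this kind is used against SPA in \cite[Section~5]{BG}. This leaves a thin layer outside the hull, from which SNPA then extracts a large family of mixtures one at a time.

\begin{theorem} \label{low2}
Let $k\ge1$ and $q\ge2$ be integers, and let $0<\delta\le1/\sqrt{24k}$. There is a nonnegative near-separable matrix with
\[
r=6kq+1,\quad K(W)=\sqrt5,\quad \frac\delta{\sqrt5}\le\sigma(W)\le\alpha(W)\le\frac\delta2,\quad \epsilon\le24k\delta^3,
\]
on which SNPA has $T>(q/4)^k$. On the same matrix, the first $r$ columns extracted by SPA have weight at least $1-\delta$ on $r$ distinct vertices.
\end{theorem}
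\begin{proof}
\emph{Construction.} Let $s=2k$, $\ell=sq\ge4$ and $\eta=6s\delta^3$. Then $s\delta^2\le1/12$ and $\eta\le\delta/2$. Denote the coordinate vectors of $\mathbb{R}^{3\ell+2}$ by $a_0,\dots,a_\ell$, $e_1,\dots,e_\ell$ and $g_0,\dots,g_\ell$. The vertices are
\[
b_i=a_0+2a_i,\qquad e_i,\qquad y_i=b+e_i+\delta g_i\qquad(1\le i\le\ell),\qquad w_*=\frac\delta2g_0,
\]
where $b=\frac1\ell\sum_ib_i$. With $B=\|b\|$, we have $b^Tb_i=B^2=1+4/\ell\le2$. All vertices other than the $b_i$'s have norm less than $2$.

Identify a word in $\{1,\dots,q\}^s$ with its graph, which is an $s$-subset of a set of size $\ell$. A word agrees in more than $k$ positions with at most $2^sq^{k-1}$ words. The greedy argument of Gilbert and Varshamov therefore gives a family $\mathcal F$ of at least $(q/4)^k$ subsets of $\{1,\dots,\ell\}$ of size $s$, any two of which share at most $s/2$ elements. The mixed columns are
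\[
u_i=(1-\delta)y_i+\delta e_i=e_i+(1-\delta)(b+\delta g_i)\quad(1\le i\le\ell),\qquad p_S=\frac1s\sum_{i\in S}y_i\quad(S\in\mathcal F).
\]
The noise replaces each column $y_i$ with $\tilde y_i=(1-\eta)y_i$ and leaves the others unchanged. Thus $\epsilon\le2\eta=24k\delta^3$.

\emph{Conditioning.} We have $\sigma(W)\le\alpha(W)\le\|w_*\|=\delta/2$. Let $w$ be the combination of the $b_i$, $e_i$, $y_i$ and $w_*$ with coefficients $\lambda_i$, $x_i$, $z_i$ and $z_*$, and let $\bar z$ be the mean of the $z_i$. Its coordinates along $a_i$, $e_i$, $g_i$ and $g_0$ are $2(\lambda_i+\bar z)$, $x_i+z_i$, $\delta z_i$ and $\delta z_*/2$. Since $\ell\bar z^2\le\|z\|^2$,
\[
\|\lambda\|^2+\|x\|^2+\|z\|^2+z_*^2\le2\sum_i(\lambda_i+\bar z)^2+2\|x+z\|^2+5\|z\|^2+z_*^2\le\frac5{\delta^2}\|w\|^2 .
\]
Hence $\sigma(W)\ge\delta/\sqrt5$.

\emph{First phase.} While only $b_i$'s have been extracted, a remaining $b_i$ is at distance at least $2$ from the hull, because of its coordinate $a_i$. The other columns have norm less than $2$. So the $b_i$'s are extracted first, after which the hull contains the segment $[0,b]$.

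\emph{Second phase.} Suppose that, in addition, only $u_i$'s have been extracted. For a remaining $u_i$, the coordinates $e_i$ and $g_i$ vanish on the hull, so
\[
d_t(u_i)^2\ge1+(1-\delta)^2\delta^2\ge1+\delta^2-2\delta^3>1 .
\]
On the other hand, $d_t(\tilde y_j)^2\le(1-\eta)^2(1+\delta^2)\le1+\delta^2-\eta$, and $\eta>2\delta^3$. The columns $e_j$, $p_S$ and $w_*$ are within distance $1$ of $[0,b]$. So all the $u_i$'s are extracted next.

\emph{Third phase.} Consider any later time at which neither $w_*$ nor any $\tilde y_i$ has been extracted, and let $p_S$ be a column not yet extracted. Put $v=b/B^2+2\delta\sum_{i\in S}e_i$. Then $v^Tp_S=1+2\delta$, while
\[
v^Tb_i=1,\qquad v^Te_i\le2\delta,\qquad v^Tu_i\le1+\delta,\qquad v^Tp_{S'}\le1+\delta\quad(S'\ne S).
\]
Therefore
\begin{equation} \label{mix}
d_t(p_S)^2\ge\frac{\delta^2}{\|v\|^2}=\frac{B^2\delta^2}{1+4B^2s\delta^2}\ge B^2\delta^2(1-8s\delta^2)\ge\frac{\delta^2}3>\|w_*\|^2 .
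\end{equation}
The point $(1-\eta)u_i+\eta b$ is in the hull, and $\tilde y_i$ differs from it by
\[
\big((1-\eta)\delta-\eta\big)\,b+(1-\eta)\delta^2g_i .
\]
The coefficient of $b$ lies in $[0,\delta-\eta]$, and $(\delta-\eta)^2\le\delta^2-\frac32\eta\delta$. Hence
\[
d_t(\tilde y_i)^2\le B^2\Big(\delta^2-\frac32\eta\delta+\delta^4\Big)=B^2\delta^2\big(1-(9s-1)\delta^2\big).
\]
As $9s-1>8s$, this is less than $d_t(p_S)^2$ by \eqref{mix}. It follows that every $p_S$ is extracted before $w_*$. No other column has any weight on $w_*$, so $T>|\mathcal F|$.

\emph{Behavior of SPA.} The estimates of the first two phases also hold for the distance to the span, so SPA starts with the $b_i$'s and the $u_i$'s. At that point the residuals of $e_1,\dots,e_\ell$ and $w_*$ are mutually orthogonal. Their norms are $\delta'/\sqrt{1+\delta'^2}\ge\delta/2$, where $\delta'=(1-\delta)\delta$, and $\delta/2$. Since $y_i-u_i-\delta b=\delta^2g_i$, the residuals of the $\tilde y_i$'s and $p_S$'s have norm at most $\delta^2<\delta/2$. So SPA extracts $e_1,\dots,e_\ell$ and $w_*$ in the next $\ell+1$ steps.
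\end{proof}

Here too the missing vertex is missed by a wide margin: all the columns extracted up to the last $p_S$ are at distance at least $1$ from $w_*$.

\begin{corollary} \label{lowcor2}
Let $k$ be an integer with $1\le k\le r/100$ and $1500k\le\xi\le\kappa^2$. Then $T^*(r,\kappa,\xi)>(r/(32k))^k$, even among matrices with $\sigma(W)\ge1/\kappa$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{low2} with $\delta=5/\kappa$ and $q=\lfloor(r-1)/(6k)\rfloor\ge r/(8k)$. Divide the matrix by $\sqrt5$, and add $1\times1$ blocks to reach $r$ vertices.
\end{proof}

\subsection{Worst-Case Recovery Time}

We can now combine the bounds.

\begin{theorem} \label{main}
Let $r\ge100$, $\kappa\ge10^5$ and $0<\xi\le\kappa^2/192$, and assume that $\xi\le\kappa^{3/2}$ or $\xi\le r$. Then
\[
\log T^*(r,\kappa,\xi)=\Theta\left(\min\left\{r,\ \log\kappa+\log\binom{r+\lceil\xi\rceil}{r}\right\}\right).
\]
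\end{theorem}
\begin{proof}
Let $k=\lceil\xi\rceil$ and $A=\log\binom{r+k}{k}\le k\log\big(e(1+r/k)\big)$.

\emph{Upper bound.} A multiset of size $ak$ splits into $a$ multisets of size $k$, so $\binom{r+ak}{ak}\le\binom{r+k}{k}^a$. Corollary~\ref{upcor} thus gives $\log T^*=O(\log\kappa+A)$. It remains to show that $\log T^*=O(r)$. If $r\ge\kappa^{3/2}$, then $k\le r$ and this follows from the bound just proved. Otherwise $\xi\le\kappa^{3/2}$. Apply Theorem~\ref{up2} with $K=1$ and $\delta=1/(4\kappa)$, together with Lemma~\ref{pure}. Here
\[
J\le\left\lceil\frac{\log(32\kappa(r+1))}{\log(\sqrt\kappa/48)}\right\rceil=O(1).
\]

\emph{Lower bound.} In view of Corollary~\ref{lowcor1}, it suffices to show that $\log T^*=\Omega(\min\{r,A\})$. If $\xi<1500$, this follows from $T^*\ge r$. Otherwise, let $j=\lfloor\min\{\xi/1500,r/100\}\rfloor$. By Corollary~\ref{lowcor2}, $\log T^*\ge j\log(r/(32j))$. If $j=\lfloor r/100\rfloor$, this is $\Omega(r)$. If not, then $j=\Theta(k)$ and $r/j\ge100$, so it is $\Omega(A)$.
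\end{proof}

\begin{remark}[Greedy Convex Hull Approximation]
Add the origin to the data and start the algorithm of \cite{BHR} there. The origin and the $r$ pure columns approximate the data within $2\epsilon$. In Theorem~\ref{low1}, the Euclidean error remains at least $1/\|v\|\ge\delta/2$ while the counter runs. Taking $\varepsilon$ to be a small multiple of $\delta^3$, we see that the number of steps in Theorem~\ref{bhr} is tight up to a factor $\log^3(1/\varepsilon)$. By \eqref{mix}, bringing the error below a small multiple of $(\varepsilon/k)^{1/3}$ can take $(r/(32k))^k$ steps. Hence this algorithm cannot reach error $o(\varepsilon^{1/3})$ in a number of steps polynomial in $k_{\rm opt}$ and $1/\varepsilon$.
\end{remark}

\section{Improvement using a Regularized Selection Step} \label{fix}

Remark~\ref{noiseless} and Lemma~\ref{ties} explain why the counter exists: the preference for columns of large norm is the right one, but it only acts on exact ties. We can build it into the objective, by the standard device of adding a small strongly convex term. Let $f=\|\cdot\|^2$ and $\tilde K=\max_j\|\tilde m_j\|$, and extract at each step a column maximizing
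\begin{equation} \label{reg}
F_t(x)=d_t(x)+\lambda_t\|x\|^2,\qquad\lambda_t=\frac{\rho_t}{4\tilde K^2}.
\end{equation}
This rule has no parameter and requires no additional projection.

\begin{theorem} \label{regth}
Let $\alpha=\alpha(W)>0$ and $\epsilon\le\alpha^3/(320K^2)$. With the rule \eqref{reg}, we have $T=r$, and each vertex is within $\bar\epsilon=39\epsilon K^2/\alpha^2$ of one of the first $r$ extracted columns.
\end{theorem}
\begin{proof}
Note that $\bar\epsilon\le\alpha/8$. Assume by induction that the first $t<r$ columns are within $\bar\epsilon$ of $t$ distinct vertices, and let $\mathcal I$ consist of their indices and $0$. Then $\rho_t\ge\alpha-\bar\epsilon-\epsilon\ge0.87\alpha$. Since $\rho_t\le\tilde K$ and $\epsilon\le\tilde K$, we have $|F_t(\tilde m_j)-F_t(m_j)|\le2\epsilon$ for all $j$.

Let $p$ be the next extracted column, with weights $h$, and let $I$ have distribution $h$. Then
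\[
\max_iF_t(w_i)-4\epsilon\le F_t(Wh)\le\E F_t(w_I)-\lambda_t\Var w_I ,
\]
so $\Var w_I\le16\epsilon\tilde K^2/\rho_t\le19\epsilon K^2/\alpha$. Since $\sum_lh_l\,\E\|w_I-w_l\|^2=2\Var w_I$, some $l$ satisfies $\E\|w_I-w_l\|^2\le38\epsilon K^2/\alpha$. As $\|w_i-w_l\|\ge\alpha$ for $i\ne l$, we get
\[
1-h_l\le\frac{38\epsilon K^2}{\alpha^3}<\frac12\qquad\text{and}\qquad\|p-w_l\|\le\frac{38\epsilon K^2}{\alpha^2}+\epsilon\le\bar\epsilon .
\]
If $l\in\mathcal I$, then $F_t(p)\le2\bar\epsilon+\rho_t/4<\rho_t$, which contradicts the choice of $p$. So $w_l$ is a new vertex.
\end{proof}

This is an algorithm of the kind requested in the conclusion of \cite{G14}: it is recursive, has the cost of SNPA, and is robust whenever $\alpha(W)>0$. We do not claim that its noise tolerance is optimal.

\section{Conclusion and Further Research}

In this paper, we have determined how many steps SNPA needs to recover the vertices of a near-separable matrix, up to a constant factor in the exponent. Without noise, $r$ steps suffice. Any positive noise can raise this number to nearly $r\kappa^2$, or to $2^{\Theta(r)}$ if that is smaller. Beyond the level $\alpha(W)^3/K(W)^2$, the exponent of $r$ grows linearly with the noise, and full column rank offers no protection.

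Three gaps remain. First, for small noise our bounds differ by a factor $\log^3\kappa$. Second, Theorem~\ref{main} leaves out the range $\max\{r,\kappa^{3/2}\}<\xi\le\kappa^2/192$, where Corollary~\ref{lowcor2} and Theorem~\ref{up2} only place $T^*$ between $2^{\Omega(r)}$ and $(\log\kappa)^{O(r)}$. Third, our examples use adversarial noise and, since $T\le n$, necessarily have many columns. It would be interesting to determine the recovery time under random noise.

\end{document}
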